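\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\lon}{\mskip1mu{:}\mskip1mu}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Copy}{\textsc{Copy}}
\newcommand{\Code}{\textsc{Code}}
\newcommand{\All}{\textsc{All}}
\newenvironment{infrule}[1]
 {\begin{mdframed}[frametitle={Rule #1},frametitlerule=true,
   skipabove=4pt,skipbelow=4pt,nobreak=true]}
 {\end{mdframed}}

\title{The Copy Lemma and the Maximum Entropy Method Give the Same
Outer Bound, With or Without Random Binning}
\author{Claude}
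\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaced proved that the copy lemma for one variable is equivalent, modulo
balancing, to the technique based on the Ahlswede--K\"orner lemma. We
extend the comparison to random binning and to the maximum entropy method.
Our proofs start from Shannon-type inequalities and may copy tuples of
variables. We first show that random binning, conditioning, balancing and
the Ahlswede--K\"orner lemma can all be eliminated from such a proof. The
copy lemma alone proves the same inequality, in no more rounds. We then
show that the maximum entropy method can be eliminated too, at the cost of
an arbitrarily small error term. Hence all these techniques together give
the same outer bound on the entropy region as the iterated copy lemma.
This answers a question of Csirmaz as far as outer bounds are concerned.
Whether the error term can always be dropped remains open.
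\end{abstract}

\section{Introduction}

An information inequality is a linear inequality satisfied by the joint
entropies of all random variables. Such inequalities underlie the converse
bounds of network coding and secret sharing, and together they describe
the closure of the entropy region. Those that follow from
\[
I(A\lon B|C)\ge 0
\]
are said to be of \emph{Shannon type}. Zhang and Yeung \cite{ZY98} found
the first one that does not, by adjoining a conditionally independent copy
of a variable. This step is now known as the copy lemma \cite{DFZ}.
Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV} gave a
second technique, which rests on a coding lemma of Ahlswede and K\"orner.

Kaced \cite{Kaced} cast both techniques as inference rules and proved that
they simulate each other, provided that inequalities are balanced in the
sense of Chan \cite{Chan}. His theorem covers one coding lemma, and one
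conditional independence for one variable at a time. The techniques
available today go further in three ways. First, whole tuples of variables
are copied \cite{DFZ,GR}. Second, Mat\'u\v{s}'s convolution theorem
\cite{Two} lets a proof adjoin a random hash of any tuple at any rate, and
the new variable can take part in later copy steps. Third, the maximum
entropy method \cite{Exploring,Five} imposes many conditional
independences at once. Csirmaz \cite{Exploring} leaves open whether this
method gives more than the iterated copy lemma.

We show that the copy lemma for tuples accounts for all of these
techniques, when proofs start from Shannon-type inequalities.
\begin{itemize}
\item Suppose a proof uses $k$ rounds of copy or Ahlswede--K\"orner steps
and any amount of binning, conditioning and balancing. Then $k$ rounds of
copy steps prove the same inequality (Theorem~\ref{th:coding}). No
balancing hypothesis is needed.
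\item One application of the maximum entropy method is simulated by $t$
rounds of copy steps, up to an explicit error term of order $1/t$
(Theorem~\ref{th:me}).
\item All these techniques, combined and iterated at will, cut out the
same cone as the iterated copy lemma (Theorem~\ref{th:limit}).
\end{itemize}

The closest earlier work on the first point is that of Mat\'u\v{s} and
Csirmaz \cite[Sec.~5]{MC}. They prove that tightening, the counterpart of
balancing for polymatroids, preserves one round of self-adhesivity; see
also \cite{Book}. They also obtain the Ahlswede--K\"orner extension from a
copy and a convolution, and suggest that self-adhesivity, convolution and
related constructions suffice to rephrase the known proofs. Our first
result extends their theorem to all binning operations and any number of
rounds, and shows that convolution is redundant in that list. The case
distinction in its proof follows the idea of amalgamating over a closed
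set in Hrushovski's constructions \cite{Hrushovski}. For the second point
we make quantitative the argument of \cite{Exploring,Five} that a missing
independence allows the entropy to be increased. The resulting iteration
resembles iterative proportional fitting \cite{Csiszar}.

Section~\ref{sec:poly} studies the polymatroids that withstand $k$ rounds
of copying. Section~\ref{sec:techniques} states the techniques as rules,
and Section~\ref{sec:comparison} compares the resulting proof systems.

\subsection{Preliminaries}

All sets of variables and all alphabets are finite. We write $ST$ for
$S\cup T$. A \emph{polymatroid} on $N$ is a monotone submodular function
$h$ on the subsets of $N$ with $h(\varnothing)=0$. We put
\begin{align*}
h(A|B)&=h(AB)-h(B),\\
I_h(A\lon B|C)&=h(A|C)-h(A|BC).
\end{align*}
Both quantities are non-negative. The first does not increase when $B$
grows, and the second does not decrease when $A$ or $B$ grows. The joint
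entropies of random variables indexed by $N$ form an \emph{entropic}
polymatroid. Limits of these are \emph{almost entropic}.

An \emph{expression} $E$ over $N$ is a real linear combination of symbols
$H(S)$, $S\subseteq N$, where $H(\varnothing)=0$. Its value at $h$ is
$E(h)$. The inequality $E\ge0$ \emph{holds on} a class of polymatroids if
$E(h)\ge0$ for every member $h$ with ground set $N$. It is Shannon-type if
it holds on all polymatroids, and \emph{valid} if it holds on the entropic
ones.

A \emph{substitution} $\varphi$ assigns a subset $\varphi(v)\subseteq N$
to each $v$ in a set $M$, and we let
$\varphi(S)=\bigcup_{v\in S}\varphi(v)$. It turns an expression $E$ over
$M$ into the expression $E^\varphi$ over $N$ in which $H(S)$ is replaced
by $H(\varphi(S))$. Thus $E^\varphi(h)=E(h\circ\varphi)$.

\section{Self-adhesive Polymatroids}
\label{sec:poly}

Given $Y\subseteq N$, take a new variable $v'$ for each
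$v\in N\setminus Y$ and put $v'=v$ for $v\in Y$. Write
$S'=\{v':v\in S\}$, so that $N\cap N'=Y$.

\begin{definition}[Doubles]
A \emph{double} of a polymatroid $h$ over $Y$ is a polymatroid $\tilde h$
on $NN'$ such that $\tilde h(S)=\tilde h(S')=h(S)$ for all $S\subseteq N$,
and
\[
\tilde h(NN')=2h(N)-h(Y).
\]
\end{definition}

The last condition says that $I_{\tilde h}(N\lon N'|Y)=0$. It implies
$I_{\tilde h}(S\lon T'|Y)=0$ for all $S,T\subseteq N$, and so
\begin{equation}\label{eq:mod}
\tilde h(ST')=h(S)+h(T)-h(Y)\quad\text{if } Y\subseteq S\cap T.
\end{equation}

\begin{lemma}[Copy lemma, \cite{ZY98,DFZ,Adhesivity}]\label{lem:copy}
An entropic polymatroid on $N$ has an entropic double over every
$Y\subseteq N$.
\end{lemma}

\begin{definition}
Let $\cC_0$ be the class of all polymatroids. A polymatroid on $N$ belongs
to $\cC_{k+1}$ if it has a double in $\cC_k$ over every $Y\subseteq N$.
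Let $\cC_\infty=\bigcap_k\cC_k$. We write $\cC_k(N)$ for the members of
$\cC_k$ with ground set $N$.
\end{definition}

The class $\cC_1$ consists of the self-adhesive polymatroids of
Mat\'u\v{s} \cite{Adhesivity}. Iterated extension properties of this kind
are studied in \cite{BFP}. The following facts are standard.

\begin{proposition}\label{prop:basic}
The sets $\cC_0(N)\supseteq\cC_1(N)\supseteq\cdots$ are rational
polyhedral cones that contain the almost entropic polymatroids on $N$.
Every $h\in\cC_\infty(N)$ has a double in $\cC_\infty$ over every
$Y\subseteq N$.
\end{proposition}
\begin{IEEEproof}
The only double of $h$ over $N$ is $h$, so $\cC_{k+1}\subseteq\cC_k$. Let
$Q_Y$ be the set of those $g\in\cC_k(NN')$ that satisfy
\begin{equation}\label{eq:Q}
g(S)=g(S')\ \ (S\subseteq N),\qquad I_g(N\lon N'|Y)=0,
\end{equation}
and let $P_Y$ be the set of their restrictions to $N$. Then
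\begin{equation}\label{eq:P}
\cC_{k+1}(N)=\bigcap_{Y\subseteq N}P_Y,
\end{equation}
which is a rational polyhedral cone by induction. It contains the entropic
polymatroids by Lemma~\ref{lem:copy} and induction, and it is closed.

If $h\in\cC_\infty$, its doubles over $Y$ that lie in $\cC_k$ form a
non-empty compact set. These sets decrease with $k$, so they have a common
point.
\end{IEEEproof}

By the last assertion we may allow $k=\infty$ below, with the convention
$\infty+1=\infty$.

\begin{definition}[Codes]\label{def:code}
The \emph{codes} of a polymatroid $h$ form the smallest class that
contains $h$ and all almost entropic polymatroids, and is closed under the
following operations.
\begin{enumerate}
\item \emph{Mixing:} take a non-negative linear combination of members
with the same ground set.
\item \emph{Substitution and conditioning:} from $g$ on $N$, a
substitution $\varphi$ and a set $K\subseteq N$, form
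$S\mapsto g(\varphi(S)|K)$.
\item \emph{Binning:} from $g$ on $N$, a set $F\subseteq N$ and a rate
$\rho\ge0$, form the extension of $g$ by a new variable $w$ with
\[
g(Sw)=\min\{g(S)+\rho,\ g(SF)\}\qquad(S\subseteq N).
\]
\end{enumerate}
\end{definition}

Binning is the principal extension of polymatroid theory. It describes the
asymptotic effect of hashing the tuple $F$ at random, at rate $\rho$.

\begin{example}\label{ex:codes}
Binning $A$ at rate $h(A|B)$ gives the Slepian--Wolf message \cite{SW}. It
is a function of $A$, is independent of $B$, and determines $A$ together
with $B$. Binning every variable and keeping only the bins gives the
convolution with a modular polymatroid \cite{Two}. Averaging $h$ over a
group of permutations of $N$ also gives a code.

Binning $F$ at a rate $0\le\rho\le h(F)$ and conditioning on the bin gives
the code
\begin{equation}\label{eq:cut}
h_{F,\rho}(S)=\min\{h(S),\ h(SF)-\rho\}.
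\end{equation}
If $F=\{v\}$ and $\rho=h(v|N\setminus v)$, this subtracts $\rho$ on the
sets that contain $v$ and changes nothing else. It is called
\emph{tightening} at $v$.
\end{example}

\begin{theorem}[Closure under coding]\label{th:closure}
Let $0\le k\le\infty$. Every code of a member of $\cC_k$ belongs to
$\cC_k$.
\end{theorem}

It is enough to prove this for finite $k$. We treat the operations in
turn.

\subsection{Doubling After Substitution and Conditioning}

\begin{lemma}\label{lem:subst}
Let $h\in\cC_k(N)$, let $K\subseteq N$, and let $\varphi$ be a
substitution defined on $M$. Then $g(S)=h(\varphi(S)|K)$ belongs to
$\cC_k(M)$.
\end{lemma}
\begin{IEEEproof}
The function $g$ is a polymatroid, because
$\varphi(S\cap T)\subseteq\varphi(S)\cap\varphi(T)$. This is the case
$k=0$. Assume the lemma for $k$, and let $h\in\cC_{k+1}(N)$ and
$Y\subseteq M$.

Take a double $\tilde h\in\cC_k$ of $h$ over $W=K\cup\varphi(Y)$. Extend
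$\varphi$ to $MM'$ by $\varphi(v')=\varphi(v)'$, which is consistent on
$Y$ since $\varphi(Y)\subseteq W$. By the induction hypothesis,
$\tilde g(U)=\tilde h(\varphi(U)|K)$ belongs to $\cC_k$. As $K'=K$, we
have $\tilde g(S)=\tilde g(S')=g(S)$ for $S\subseteq M$. Finally,
\eqref{eq:mod} gives
\begin{align*}
\tilde g(MM')&=2h(K\cup\varphi(M))-h(W)-h(K)\\
&=2g(M)-g(Y).
\end{align*}
So $\tilde g$ is a double of $g$ over $Y$.
\end{IEEEproof}

\subsection{Doubling After Binning}

The next lemma is the main step. If $Y$ and the bin together determine
$F$, we let the two copies share both $F$ and its bin. Otherwise each copy
gets a bin of its own, and that bin tells nothing about the other copy.

\begin{lemma}\label{lem:cut}
If $h\in\cC_k(N)$, $F\subseteq N$ and $0\le\rho\le h(F)$, then
$h_{F,\rho}\in\cC_k(N)$.
\end{lemma}
\begin{IEEEproof}
Write $g=h_{F,\rho}$, $F_0=\varnothing$ and $F_1=F$. Then $g(S)$ is the
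minimum of $h(SF_e)-e\rho$ over $e\in\{0,1\}$. So $g$ is monotone and
$g(\varnothing)=0$. If $a$ and $b$ attain the minimum for $S$ and $T$,
then
\begin{multline*}
h(SF_a)+h(TF_b)\\
\ge h\big((S\cup T)F_{\max(a,b)}\big)+h\big((S\cap T)F_{\min(a,b)}\big).
\end{multline*}
Subtracting $(a+b)\rho$ shows that $g$ is submodular. This settles $k=0$.

Assume the lemma for $k$, on all ground sets. Let $h\in\cC_{k+1}(N)$ and
$Y\subseteq N$. We need a double of $g$ over $Y$ in $\cC_k$. Note that
$g(N)=h(N)-\rho$.

\smallskip\noindent
\emph{Case 1: $h(F|Y)\le\rho$.} Put $W=YF$, so that $g(Y)=h(W)-\rho$. Take
a double $\tilde h\in\cC_k$ of $h$ over $W$, and let
$\tilde g=\tilde h_{F,\rho}$. It belongs to $\cC_k$ by the induction
hypothesis. Since $F'=F$, we have $\tilde g(S)=\tilde g(S')=g(S)$ for
$S\subseteq N$. Moreover,
\[
\tilde g(NN')=2h(N)-h(W)-\rho=2g(N)-g(Y).
\]
So far the variables $v\in W\setminus Y$ are shared by the two copies.
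Adjoin an identical twin of each one, to serve as $v'$. This is a
substitution, so the result is in $\cC_k$ by Lemma~\ref{lem:subst}, and it
is a double of $g$ over $Y$.

\smallskip\noindent
\emph{Case 2: $h(F|Y)>\rho$.} Now $g(Y)=h(Y)$. Take a double
$\tilde h\in\cC_k$ of $h$ over $Y$. By \eqref{eq:mod}, every
$S\subseteq N$ satisfies
\begin{equation}\label{eq:far}
\tilde h(F'|S)\ge\tilde h(F'|N)=h(F|Y)>\rho .
\end{equation}
For $S=F$ this gives $\tilde h(FF')-\rho>h(F)$, and hence
$\tilde h_{F,\rho}(F')=h(F)\ge\rho$. We may therefore use the induction
hypothesis twice. It shows that $\cC_k$ contains
$\tilde g=(\tilde h_{F,\rho})_{F',\rho}$, that is,
\begin{multline*}
\tilde g(U)=\min\big\{\tilde h(U),\ \tilde h(UF)-\rho,\\
\tilde h(UF')-\rho,\ \tilde h(UFF')-2\rho\big\}.
\end{multline*}
Let $U\subseteq N$. By \eqref{eq:far} with $S=U$ and with $S=UF$, the
third term exceeds the first and the fourth exceeds the second. Thus
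$\tilde g(U)=g(U)$. Exchanging the roles of the two copies gives
$\tilde g(U')=g(U)$. Finally,
\[
\tilde g(NN')=2h(N)-h(Y)-2\rho=2g(N)-g(Y),
\]
so $\tilde g$ is a double of $g$ over $Y$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:closure}]
By Proposition~\ref{prop:basic}, $\cC_k$ contains the almost entropic
polymatroids and is closed under mixing. Lemma~\ref{lem:subst} covers the
second operation.

For binning, let $g\in\cC_k(N)$. Define $f$ on $Nw$ by $f(S)=g(S)$ and
$f(Sw)=g(S)+\rho$ for $S\subseteq N$. It is the sum of a substitution of
$g$ and an entropic polymatroid, so $f\in\cC_k$. As $\rho\le f(Fw)$,
Lemma~\ref{lem:cut} gives $f_{Fw,\rho}\in\cC_k$. By \eqref{eq:cut}, this
function equals $g(S)$ at $S$ and $\min\{g(S)+\rho,g(SF)\}$ at $Sw$.
\end{IEEEproof}

\subsection{Gluing Along a Partition}

A \emph{partition} of $N$ will always be a triple $(X,Y,Z)$ of disjoint,
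possibly empty sets with union $N$.

\begin{lemma}\label{lem:glue}
Let $0\le k\le\infty$, let $h\in\cC_{k+1}(N)$, and let $(X,Y,Z)$ be a
partition. There is $g\in\cC_k(N)$ that agrees with $h$ on the subsets of
$XY$ and of $YZ$ and has $I_g(X\lon Z|Y)=0$. In particular,
\[
g(N)=h(N)+I_h(X\lon Z|Y).
\]
\end{lemma}
\begin{IEEEproof}
Restrict a double of $h$ over $Y$ in $\cC_k$ to $XYZ'$, and rename $Z'$ as
$Z$. Then use Lemma~\ref{lem:subst} and \eqref{eq:mod}.
\end{IEEEproof}

We call such a $g$ a \emph{gluing} of $h$ along $(X,Y,Z)$.

\section{Techniques as Inference Rules}
\label{sec:techniques}

As in \cite{Kaced}, each technique is stated as a rule with premise (A)
and conclusion (B). A rule is \emph{correct} if valid premises give a
valid conclusion.

\subsection{The Copy Technique}

\begin{infrule}{\Copy}
Let $(X,Y,Z)$ be a partition, let $E_1$ and $E_2$ be expressions over $XY$
and $YZ$, and let $\alpha\ge0$.
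\begin{enumerate}[(A)]
\item From $E_1+E_2+\alpha I(X\lon Z|Y)\ge0$,
\item infer $E_1+E_2\ge0$.
\end{enumerate}
\end{infrule}

The rule is correct by Lemma~\ref{lem:copy}. When $Z$ is a single variable
it is Rule~ZY of \cite{Kaced}. A similar rule for tuples appears in
\cite{Li}.

\subsection{The Ahlswede--K\"orner Technique}

\begin{infrule}{MMRV}
Let $(X,Y,\{z\})$ be a partition, and let $E_1$ and $E_2$ be expressions
over $XY$ and $Yz$. Let $r$ be the total coefficient of the terms of $E_2$
that contain $z$.
\begin{enumerate}[(A)]
\item From $E_1+E_2\ge0$,
\item infer $E_1+E_2-rH(z|Y)\ge0$.
\end{enumerate}
\end{infrule}

This formulation of the technique of \cite{MMRV}, and the proof that it is
correct, are due to Kaced \cite{Kaced}.

\subsection{The Random Binning Technique}

\begin{infrule}{\Code}
Let $E,A_1,\dots,A_m$ be expressions. Suppose that every polymatroid $h$
with $E(h)<0$ has a code $g$ with $A_i(g)<0$ for some $i$.
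\begin{enumerate}[(A)]
\item From $A_1\ge0,\dots,A_m\ge0$,
\item infer $E\ge0$.
\end{enumerate}
\end{infrule}

The rule is deliberately permissive. The number of coding steps, the
tuples that are binned and the rates may depend on $h$ in any way.

\begin{IEEEproof}[Correctness of Rule~\Code]
Almost entropic polymatroids are closed under mixing, substitution,
conditioning and principal extension; see \cite[Thm.~2]{Two} and
\cite[Sec.~2]{MC}. So every code of an entropic polymatroid satisfies
every valid inequality.
\end{IEEEproof}

\begin{example}[Balancing]\label{ex:balance}
Let $A$ be an expression over $N$, and let $r_v$ be the total coefficient
of its terms that contain $v$. Its balanced form \cite{Chan} is
\[
E=A-\sum_{v\in N}r_vH(v|N\setminus v).
\]
Tightening at $v$ does not change $h(u|N\setminus u)$ for $u\ne v$. Hence
$E(h)=A(g)$, where $g$ is obtained by tightening $h$ at each variable in
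turn. So Rule~\Code{} infers $E\ge0$ from $A\ge0$.
\end{example}

\subsection{The Maximum Entropy Technique}

Fix partitions $(X_j,Y_j,Z_j)$ of $N$ for $1\le j\le m$, and write
$I_j=I(X_j\lon Z_j|Y_j)$. A set is \emph{unsplit} if, for every $j$, it is
contained in $X_jY_j$ or in $Y_jZ_j$. All singletons are unsplit.

\begin{infrule}{ME}
Let $L$ be an expression involving only unsplit sets, and let
$\alpha_1,\dots,\alpha_m\ge0$.
\begin{enumerate}[(A)]
\item From $L+\sum_j\alpha_jI_j\ge0$,
\item infer $L\ge0$.
\end{enumerate}
\end{infrule}

Rule~\Copy{} is the case $m=1$.

\begin{IEEEproof}[Correctness of Rule~ME, after \cite{Exploring}]
Among the distributions with given marginals on the unsplit sets, take one
that maximizes $H(N)$. Gluing its marginals on $X_jY_j$ and $Y_jZ_j$
independently over $Y_j$ keeps the given marginals and adds $I_j$ to
$H(N)$. So all the $I_j$ vanish for this distribution, and (A) gives
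$L\ge0$.
\end{IEEEproof}

In \cite{Exploring,Five} the method is run as a linear program. Its
unknowns are a polymatroid $f$ and a polymatroid $g$ on a set $N$ of
instances of the variables of $f$. Let $\varphi$ map each instance to its
original. The constraints are $g(S)=f(\varphi(S))$ for the prescribed
marginals $S$, and $I_j(g)=0$ for partitions that split none of them. By
Farkas' lemma, any consequence $E(f)\ge0$ comes from an identity
\begin{multline*}
E(f)=B(f)+A(g)-\sum_j\alpha_jI_j(g)\\
+\sum_S\lambda_S\big(f(\varphi(S))-g(S)\big),
\end{multline*}
where $A\ge0$ and $B\ge0$ are Shannon-type. Terms with $\alpha_j<0$ can be
absorbed in $A$. With $L=\sum_S\lambda_SH(S)$, the identity says that
$A=L+\sum_j\alpha_jI_j$ and $E=B+L^\varphi$. So the program amounts to
Rule~ME followed by a substitution.

\begin{example}\label{ex:cycle}
Let $N$ be the disjoint union of tuples $A,B,C,D$, and take the partitions
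$(A,BD,C)$ and $(B,AC,D)$. The unsplit sets are the subsets of $AB$, $BC$,
$CD$ and $DA$. Gluing along either partition may destroy the independence
required by the other. This is why Rule~ME is not simply a sequence of $m$
copy steps.
\end{example}

Before comparing the rules, we record how they act on the classes $\cC_k$.

\begin{proposition}\label{prop:sound}
Let $0\le k\le\infty$.
\begin{itemize}
\item Non-negative linear combinations, substitutions and Rule~\Code{}
preserve the property of holding on $\cC_k$.
\item If the premise of Rule~\Copy{} or Rule~MMRV holds on $\cC_k$, its
conclusion holds on $\cC_{k+1}$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
The first assertion follows from Theorem~\ref{th:closure}. For the second,
let $h\in\cC_{k+1}$ and let $g\in\cC_k$ be a gluing of $h$ along the
partition of the rule. The premise of Rule~\Copy{} at $g$ is its
conclusion at $h$.

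For Rule~MMRV we have $g(z|XY)=h(z|Y)$. Let $g^*\in\cC_k$ be the
tightening of $g$ at $z$. Then
\[
0\le(E_1+E_2)(g^*)=(E_1+E_2)(h)-r\,h(z|Y),
\]
as required.
\end{IEEEproof}

\section{Comparison of the Proof Systems}
\label{sec:comparison}

\begin{definition}
A \emph{proof system} is a set of rules. A \emph{derivation} is a finite
list of inequalities, each of which is
\begin{enumerate}
\item Shannon-type, or
\item a non-negative linear combination of earlier ones over the same
variables, or
\item obtained from an earlier one by a substitution, or
\item inferred from earlier ones by a rule of the system.
\end{enumerate}
Its last inequality is \emph{provable} in the system. Its \emph{depth}, or
number of rounds, is the largest number of applications of Rules \Copy,
MMRV and ME along a chain of lines each used to obtain the next.
Rule~\Code{} is not counted.
\end{definition}

We consider four systems:
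\begin{itemize}
\item System \Copy{} has Rule~\Copy{} only.
\item System \Copy+\Code{} has Rules \Copy, MMRV and \Code.
\item System ME has Rule~ME only.
\item System \All{} has all four rules.
\end{itemize}
By Example~\ref{ex:balance}, the second one contains all the systems of
\cite{Kaced}, started from the Shannon-type inequalities.

\begin{theorem}[Equivalence round by round]\label{th:coding}
Let $E$ be an expression over a set $N$ of $n$ variables, and let $k\ge0$
be an integer. These statements are equivalent.
\begin{enumerate}[(a)]
\item $E\ge0$ has a derivation of depth at most $k$ in System
\Copy+\Code.
\item $E\ge0$ holds on $\cC_k$.
\item $E\ge0$ has a derivation of depth at most $k$ in System \Copy, with
at most $2^kn$ variables in each line.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:sound} and the inclusions $\cC_{i+1}\subseteq\cC_i$
give (a)$\Rightarrow$(b). The implication (c)$\Rightarrow$(a) is trivial.

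We prove (b)$\Rightarrow$(c) by induction on $k$. For $k=0$ the inequality
is Shannon-type. Suppose that $E\ge0$ holds on $\cC_{k+1}$. The dual of an
intersection of polyhedral cones is the sum of their duals. So
\eqref{eq:P} gives $E=\sum_YE_Y$, where $E_Y$ is an expression over $N$
that is non-negative on $P_Y$. It suffices to derive each $E_Y\ge0$.

Fix $Y$ and put $X=N\setminus Y$. As an expression over $NN'$, $E_Y$ is
non-negative on the cone $Q_Y$ defined by \eqref{eq:Q}. By Farkas' lemma
there are reals $\lambda_S$ and $\alpha$ such that
\begin{multline*}
\Big[E_Y+\sum_{S\subseteq N}\lambda_SH(S)\Big]
-\sum_{S\subseteq N}\lambda_SH(S')\\
+\alpha I(X\lon X'|Y)\ge0
\end{multline*}
holds on $\cC_k(NN')$. This remains true if $\alpha$ is increased, so we
may take $\alpha\ge0$. By the induction hypothesis, this inequality has a
derivation of depth at most $k$ with at most $2^{k+1}n$ variables in each
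line.

Rule~\Copy{} for the partition $(X,Y,X')$ removes the last term. The
substitution $v\mapsto v$, $v'\mapsto v$ then cancels the two sums and
leaves $E_Y\ge0$.
\end{IEEEproof}

Kaced points out that the balanced form of a derived inequality need not
itself be available to the prover. With tuples, it always is.

\begin{corollary}\label{cor:finite}
\leavevmode
\begin{enumerate}
\item If an inequality has a derivation of depth at most $k$ in System
\Copy, so has its balanced form.
\item For given $n$ and $k$, the $n$-variable inequalities with a
derivation of depth at most $k$ in System \Copy+\Code{} are the
non-negative combinations of a finite, computable list. For $n\ge4$ they
do not include all valid inequalities.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first part follows from Example~\ref{ex:balance} and
Theorem~\ref{th:coding}. For the second, the cone $\cC_k(N)$ is computed
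from \eqref{eq:Q} and \eqref{eq:P} by eliminating coordinates. It is
polyhedral, whereas the almost entropic cone is not polyhedral for $n\ge4$
\cite{Infinite}.
\end{IEEEproof}

We turn to Rule~ME. The following simulation works for an arbitrary
premise. It introduces no new variable and no new partition. In
particular, if every $Z_j$ is a single variable, it uses only Rule~ZY of
\cite{Kaced}.

\begin{theorem}[Simulation of Rule~ME]\label{th:me}
Suppose that Rule~ME infers $L\ge0$ from
\begin{equation}\label{eq:A}
L+\sum_{j=1}^m\alpha_jI_j\ge0 .\tag{$A$}
\end{equation}
Put $\alpha=\sum_j\alpha_j$ and $T=\sum_{v\in N}H(v)-H(N)$. For every
integer $t\ge0$, the inequality
\[
L+\frac{\alpha}{t+1}\,T\ge0
\]
follows from \eqref{eq:A} and Shannon-type inequalities by non-negative
linear combinations and at most $mt$ applications of Rule~\Copy, in at
most $t$ rounds.
\end{theorem}
\begin{IEEEproof}
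We may assume that $\alpha>0$. The term $H(N)$ cancels in
\[
T-I_j=\sum_{v\in N}H(v)-H(X_jY_j)-H(Z_j|Y_j).
\]
So $T-I_j$ is the sum of an expression over $X_jY_j$ and an expression
over $Y_jZ_j$. The same is true of $L$. Moreover $T-I_j\ge0$ is
Shannon-type, by subadditivity.

We derive
\begin{equation}\label{eq:Bt}
(t+1)L+\alpha T\ge0\tag{$B_t$}
\end{equation}
by induction on $t$. Adding the inequalities $\alpha_j(T-I_j)\ge0$ to
\eqref{eq:A} gives $(B_0)$.

For each $j$, inequality \eqref{eq:Bt} can be written as
\[
\big[(t+1)L+\alpha(T-I_j)\big]+\alpha I_j\ge0 .
\]
Rule~\Copy{} for the $j$-th partition therefore gives
\[
(t+1)L+\alpha T-\alpha I_j\ge0 .
\]
Averaging these $m$ inequalities with weights $\alpha_j/\alpha$, we get
\[
(t+1)L+\alpha T-\sum_j\alpha_jI_j\ge0 .
\]
Adding \eqref{eq:A} gives $(B_{t+1})$.
\end{IEEEproof}

The \emph{outer bound} of a system on $N$ is the set of polymatroids on
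$N$ that satisfy all its provable inequalities.

\begin{theorem}[Equivalence modulo limits]\label{th:limit}
On every set $N$, the four systems have the same outer bound, namely
$\cC_\infty(N)$. More precisely:
\begin{enumerate}
\item If $E\ge0$ is provable in System \All, then
$E+\varepsilon H(N)\ge0$ is provable in System \Copy{} for every
$\varepsilon>0$.
\item If $E\ge0$ has a derivation of depth $d$ in System ME, there is a
constant $c\ge0$ such that, for every integer $t\ge0$,
\[
E+\frac{c}{t+1}\sum_{v\in N}H(v)\ge0
\]
has a derivation of depth at most $dt$ in System \Copy.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:sound} with $k=\infty$, every step other than
Rule~ME preserves the property of holding on $\cC_\infty$. So does
Rule~ME: apply Theorem~\ref{th:me} and let $t$ tend to infinity. Hence the
outer bound of System \All{} contains $\cC_\infty(N)$.

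On the other hand, each cone $\cC_k(N)$ is cut out by inequalities
provable in System \Copy, by Theorem~\ref{th:coding}. So the outer bound
of that system is contained in $\cC_\infty(N)$. Each of the four systems
proves at least as much as System \Copy{} and at most as much as System
\All. The four outer bounds therefore coincide.

For 1), we have just seen that $E\ge0$ holds on $\cC_\infty$. The compact
sets
\[
\{h\in\cC_k(N): h(N)=1,\ E(h)\le-\varepsilon\}
\]
decrease with $k$ and have empty intersection, so one of them is empty.
For that $k$ the inequality $E+\varepsilon H(N)\ge0$ holds on $\cC_k$, and
Theorem~\ref{th:coding} applies.

For 2), write $\Sigma_N=\sum_{v\in N}H(v)$ and use induction along the
derivation. Shannon-type lines have $c=0$. In a linear combination the
constants combine linearly. For a substitution $\varphi$ defined on $M$,
the inequality $(\Sigma_M)^\varphi\le|M|\Sigma_N$ is Shannon-type, so $c$
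becomes $c|M|$. For Rule~ME, the expression $L+c\Sigma_N/(t+1)$ involves
only unsplit sets. We apply Theorem~\ref{th:me} to it and use
$T\le\Sigma_N$. Then $c$ becomes $c+\alpha$, and the depth grows by at
most $t$.
\end{IEEEproof}

In applications the techniques are often used as extension properties
inside a linear program, without writing down any inequality
\cite{GR,BFP}. In that form there is no error term.

\begin{proposition}\label{prop:ext}
Let $h\in\cC_\infty(N)$ and fix partitions as in Rule~ME. There is
$g\in\cC_\infty(N)$ that agrees with $h$ on the unsplit sets and satisfies
$g(N)\ge h(N)$ and $I_j(g)=0$ for all $j$.
\end{proposition}
\begin{IEEEproof}
The members of $\cC_\infty(N)$ that agree with $h$ on the unsplit sets
form a closed set containing $h$. It is bounded, since singletons are
unsplit. Take $g$ in this set with $g(N)$ maximal. By
Lemma~\ref{lem:glue}, the set also contains a gluing of $g$ along the
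$j$-th partition, whose value at $N$ is $g(N)+I_j(g)$. Hence $I_j(g)=0$.
\end{IEEEproof}

Doubles, codes and Ahlswede--K\"orner extensions can also be taken inside
$\cC_\infty$. For the first two, see Proposition~\ref{prop:basic} and
Theorem~\ref{th:closure}. For the last, adjoin a twin $z$ of the tuple in
question, then glue and tighten as in Proposition~\ref{prop:sound}. Thus,
if some finite sequence of these extensions and maximum entropy extensions
rules out a given polymatroid, then finitely many rounds of copying rule
it out as well.

\begin{remark}
Call two partitions \emph{nested} if $X_1\subseteq X_2$ and
$Z_2\subseteq Z_1$, possibly after exchanging $X$ and $Z$ in one or both.
This relation is symmetric. For nested partitions,
\[
I_1=I(X_1\lon Z_1\setminus Z_2|Y_1)+I(X_1\lon Z_2|N\setminus X_1Z_2).
\]
Gluing along the second partition leaves the first term unchanged and
makes the last one zero, so it preserves $I_1=0$. Hence, if the $m$
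partitions of Rule~ME are pairwise nested, $m$ gluings achieve all the
independences. By Theorem~\ref{th:coding}, a premise of depth $k$ in
System \Copy{} then gives the exact conclusion in depth at most $k+m$. So
the error term can matter only when partitions cross, as in
Example~\ref{ex:cycle}.
\end{remark}

\section{Conclusion}

A prover that can copy tuples gains no new inequality from balancing,
conditioning, random binning or the Ahlswede--K\"orner lemma, and it saves
no round by using them. Adding the maximum entropy method does not change
its outer bound. These techniques may still give much smaller linear
programs, but a better bound requires an argument that fails for some
member of $\cC_\infty$.

We do not claim that copying one variable at a time suffices in
Theorem~\ref{th:coding}. We also leave open whether one can always take
$\varepsilon=0$ in Theorem~\ref{th:limit}. If not, some inequality has a
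finite proof by maximum entropy and is reached by the copy lemma only in
the limit.

\end{document}
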